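\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathcal C_T}
\newcommand{\obs}{\mathcal O}

\title{The cost of approaching zero in thermal systems with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halanay and Pandolfi showed that the heat equation with a $C^1$ memory kernel is not controllable to zero at a time $T$ where the resolvent kernel $R$ does not vanish. We ask what the size of $R(T)$ measures. Let $R(T)\ne0$ and let the control act on the whole boundary of a smooth bounded region. If the region is convex, the logarithm of the cost of bringing all data of unit norm within $\eps$ of zero is asymptotic to $\tau\sqrt{|R(T)|/\eps}$, where $\tau$ depends only on the region. For intervals, balls and sufficiently round regions, $\tau$ is half the diameter times the lemniscatic constant $\pi\sqrt{2\pi}/\Gamma(1/4)^2$. We also prove, in dimension at least two and without convexity, that steering any single high mode exactly to zero has a cost exponential in its frequency. The rate is at least $\sqrt2-\log(1+\sqrt2)$ times the radius in the interior sphere condition, and balls show that this constant is optimal.
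\end{abstract}

\section{Introduction}

We consider the Coleman--Gurtin equation, with the instantaneous diffusivity normalized to one:
\begin{equation}\label{eq:CG}
w_t=\Delta w+\int_0^tM(t-s)\Delta w(s)\,ds,\qquad w(0)=\xi,\qquad w=f\ \text{ on }\Gamma=\partial\Omega .
\end{equation}
Throughout, $\Omega\subset\mathbb R^d$ is a bounded region with $C^\infty$ boundary, $T>0$ is fixed, and $M\in C^1([0,T])$ is real. The datum $\xi$ belongs to $L^2(\Omega)$ and the control $f$ to $\mathcal U=L^2(0,T;L^2(\Gamma))$. The resolvent kernel $R$ is the solution of $R=M-M\star R$, where $\star$ is convolution on $(0,t)$.

Every datum can be brought as close to zero as we wish at time $T$. But if $R(T)\neq0$, some data cannot be brought exactly to zero \cite{HP2,HP3}. Our purpose is to measure this failure.

\begin{Definition}
The cost of the accuracy $\eps>0$ is
\[
\cost(\eps)=\sup_{\|\xi\|\le1}\ \inf\big\{\|f\|_{\mathcal U}:\ \|w(T)\|_{L^2(\Omega)}\le\eps\big\}.
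\]
\end{Definition}

Without memory, $\cost(\eps)$ stays bounded as $\eps\to0$. With memory it blows up, and we shall see that the kernel and the time enter the rate only through the number $|R(T)|$. Put
\[
\kappa=\frac{\pi}{4}\left(\int_0^1\frac{dx}{\sqrt{1-x^4}}\right)^{-1}=0.5990\ldots,\qquad b=\sqrt{2\sqrt2-2}=0.9101\ldots
\]
The number $\kappa$ is the lemniscatic constant of the abstract.

\begin{Theorem}\label{th:cost}
Let $R(T)\ne0$. Let $r$ be the inradius and $D$ the diameter of $\Omega$.
\begin{enumerate}
\item If $\Omega$ is convex, then
\[
\lim_{\eps\to0}\sqrt\eps\,\log\cost(\eps)=\tau(\overline\Omega)\sqrt{|R(T)|},
\]
where $\tau(\overline\Omega)$ is the geometric constant of Definition~\ref{def:tau}.
\item For every $\Omega$, the lower and upper limits of $\sqrt{\eps/|R(T)|}\,\log\cost(\eps)$ lie in $[\kappa r,\kappa D/2]$.
\item If $\Omega$ contains an open ellipsoid whose axes have lengths $D,bD,\dots,bD$, then
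\[
\lim_{\eps\to0}\sqrt\eps\,\log\cost(\eps)=\frac{\kappa D}{2}\sqrt{|R(T)|}.
\]
\end{enumerate}
\end{Theorem}

We say that $\Omega$ satisfies the \emph{interior sphere condition with radius $\rho$} if each point of $\Gamma$ lies on the boundary of an open ball of radius $\rho$ contained in $\Omega$. Statement 3 applies to intervals and balls. It also applies to every convex region which satisfies this condition with radius $bD/2$, because the convex hull of the two balls at the ends of a diameter contains the required ellipsoid.

For example, if $M\equiv1$ then $R(t)=e^{-t}$. In the unit ball of any dimension we get $\log\cost(\eps)\sim\kappa e^{-T/2}\eps^{-1/2}$.

The second result concerns exact control of one mode. Let $A=\Delta$ with $\dom A=H^2(\Omega)\cap H_0^1(\Omega)$. Let $\{\phi_n\}$ be any real orthonormal basis with $A\phi_n=-\lambda_n^2\phi_n$ and $0<\lambda_1\le\lambda_2\le\cdots$. Each $\phi_n$ can be steered to zero at time $T$ (see Section~\ref{sec:proj}). Let $\mathcal N_n$ be the least norm of a control which does so.

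\begin{Theorem}\label{th:modes}
Let $d\ge2$ and $R(T)\ne0$. If $\Omega$ satisfies the interior sphere condition with radius $\rho$, then
\[
\liminf_{n\to\infty}\frac{\log\mathcal N_n}{\lambda_n}\ge\beta\rho,\qquad \beta=\sqrt2-\log(1+\sqrt2)=0.5328\ldots
\]
The constant $\beta$ is optimal. In a ball of radius $\rho$, with the basis given by separation of variables, the limit points of $\lambda_n^{-1}\log\mathcal N_n$ form the interval $[\beta\rho,\rho]$.
\end{Theorem}

\begin{Corollary}\label{cor}
Let $d\ge2$ and $R(T)\ne0$. The closed span of any infinite subset of $\{\phi_n\}$ contains a datum which cannot be steered to zero at time $T$.
\end{Corollary}

\subsection{Comments and references}

Approximate controllability of \eqref{eq:CG} is proved in \cite{BI} for a class of completely monotone kernels and in \cite{HP3} for $C^1$ kernels. The failure of controllability to zero was found for particular kernels in \cite{GI,HP1}, and the condition $R(T)\ne0$ comes from \cite{HP2}. The reduction to the memoryless equation in Section~\ref{sec:proj} is taken from \cite{HP2,HP3}. For a related equation with an analytic kernel, a full expansion of the flow in powers of $A^{-1}$ is given in \cite{WZZ}.

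The closest antecedent of Theorem~\ref{th:cost} is the work of Fern\'andez-Cara and Zuazua \cite{FZ}; see also \cite{Ph}. For the memoryless equation with interior control, they found that approximating targets in $\dom A$ has a cost of order $\exp(C\eps^{-1/2})$. So the power $\eps^{-1/2}$ is to be expected from \cite{FZ,HP3}. The new points are the existence of the limit and its value. To our knowledge they are new for the memoryless problem too (Remark~\ref{rem:final}).

The combination of the Fourier transform with the Phragm\'en--Lindel\"of principle was used by Dard\'e and Ervedoza \cite{DE} for a different quantity, the cost of fast controls on an interval. Their constant $0.6966\ldots$ agrees numerically with $1/(4\kappa^2)$. See \cite{Gl} for recent work on small times.

Theorem~\ref{th:modes} is an estimate for the biorthogonal sequence introduced in \cite{HP2}. The argument given there for its growth relies on M\"untz's theorem, hence on $\sum\lambda_n^{-2}<\infty$, which holds only for $d=1$. Higher dimensions were treated in \cite{HP3} by interior regularity, which gives no rate.

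For the memoryless equation, biorthogonal sequences in a ball go back to \cite{FR}. The weighted observability inequalities of \cite{FZ,EZ}, and the obstructions to them in \cite{LL,BHT}, bear on the most expensive modes. Theorem~\ref{th:modes} bears on the cheapest ones, which in a ball are the whispering gallery modes. Like the analytic continuation theorem of \cite{SW}, its proof uses only the fact that the equation holds in the interior. We also use a Rellich identity in the manner of Hassell and Tao \cite{HT}.

We do not prove that the limit in Theorem~\ref{th:cost} exists for every nonconvex region. We also have no closed formula for $\tau$ in elongated convex regions.

\section{Preliminaries}

The letters $C,c$ denote positive constants which may change from line to line. We write $\gamma_1$ for the exterior normal derivative and $\varphi_n=\langle\varphi,\phi_n\rangle$. For $\varphi\in\dom A$ let
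\[
\obs(\varphi)=\|\gamma_1e^{tA}\varphi\|_{\mathcal U}.
\]

We need two facts about the memoryless equation. The first is the observability inequality $\|e^{TA/2}\varphi\|\le C\obs(\varphi)$, see \cite{LR,FI}. Since the semigroup is smoothing and decays exponentially, it gives
\begin{equation}\label{eq:obs}
|\varphi_n|\le Ce^{\lambda_n^2T/2}\obs(\varphi),\qquad
\|\gamma_1e^{tA}\varphi\|_{L^j(0,\infty;L^2(\Gamma))}\le C\obs(\varphi)\quad(j=1,2).
\end{equation}

The second fact concerns the solution $\theta$ of $\theta_t=\Delta\theta$ with $\theta(0)=0$ and boundary value $g\in\mathcal U$. Its norm in $L^2((0,T)\times\Omega)$ is at most $C\|g\|$. By interior regularity (see \cite[Theorem 4 and Appendix]{HP3}), applied to its extension by zero to $t<0$, it is smooth in $[0,T]\times\Omega$ and
\begin{equation}\label{eq:interior}
|\theta(t,x)|\le C_\delta\|g\|\qquad\text{if }0\le t\le T,\quad \dist(x,\Gamma)\ge\delta>0 .
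\end{equation}

We write points of $\mathbb C^d$ as $\zeta=p+iq$ and put $\zeta^2=\sum\zeta_j^2$, so that $\re\zeta^2=|p|^2-|q|^2$. Functions on $\Omega$ are extended by zero, and $\hat\varphi(\zeta)=\int\varphi(x)e^{-ix\cdot\zeta}dx$. The support function of a bounded set $K$ is $H_K(q)=\sup_{x\in K}x\cdot q$.

\begin{Lemma}\label{lem:fourier}
Let $\varphi\in\dom A$ and $u(t)=e^{tA}\varphi$. Then
\begin{align}
|\hat\varphi(p+iq)|&\le C\obs(\varphi)\,e^{H_\Omega(q)}&&\text{if }|p|\le|q|,\label{eq:cone}\\
|\hat u(t,p)-e^{-t|p|^2}\hat\varphi(p)|&\le C\obs(\varphi)&&\text{if }p\in\mathbb R^d,\ t\ge0.\label{eq:real}
\end{align}
\end{Lemma}
\begin{proof}
Green's formula gives
\[
e^{t\zeta^2}\hat u(t,\zeta)=\hat\varphi(\zeta)+\int_0^te^{s\zeta^2}\int_\Gamma e^{-ix\cdot\zeta}\,\gamma_1u(s,x)\,d\Gamma\,ds .
\]
If $\re\zeta^2\le0$, let $t\to\infty$ and use \eqref{eq:obs}. If $\zeta=p$ is real, multiply by $e^{-t|p|^2}$ and use \eqref{eq:obs} again.
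\end{proof}

\subsection{Projection on the eigenfunctions}\label{sec:proj}

Put $a=R(0)$ and $L=R'$. Solutions are understood as in \cite{HP2}. Thus the coefficients $w_n$ of $w$ satisfy $w_n(0)=\xi_n$ and
\[
w_n'=(a-\lambda_n^2)w_n+L\star w_n-R(t)\xi_n-\int_\Gamma f\,\gamma_1\phi_n\,d\Gamma ,
\]
and $\|w(T)\|^2=\sum w_n(T)^2\in[0,\infty]$. By successive approximations, the solution of $z'=(a-\lambda_n^2)z+L\star z$ with $z(0)=1$ is $V(e^{-\lambda_n^2t})$, where
\[
(Vg)(t)=e^{at}g(t)+\int_0^te^{as}\sum_{j\ge1}\frac{s^j}{j!}L^{\star j}(t-s)\,g(s)\,ds .
\]
This is a Volterra operator of the second kind with a continuous kernel independent of $n$. Hence it is an isomorphism of $\mathcal U$. Variation of constants gives
\begin{equation}\label{eq:moment}
w_n(T)=m_n\xi_n-\langle f(T-\cdot),E_n\rangle_{\mathcal U},\qquad E_n=Ve_n,\quad e_n=e^{-\lambda_n^2t}\gamma_1\phi_n ,
\end{equation}
where
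\begin{gather}
m_n=e^{(a-\lambda_n^2)T}+\int_0^TZ(s)e^{-\lambda_n^2s}\,ds,\notag\\
Z(s)=e^{as}\Big[-R(T-s)+\sum_{j\ge1}\frac{s^j}{j!}\big(L^{\star j}-R\star L^{\star j}\big)(T-s)\Big].\label{eq:Z}
\end{gather}
The function $Z$ is continuous, so
\begin{equation}\label{eq:mn}
\lambda_n^2m_n\longrightarrow Z(0)=-R(T).
\end{equation}

By \eqref{eq:obs}, no $E_n$ lies in the closed span of the others. Let $\{\chi_n\}$ be the biorthogonal sequence of least norm. Up to scalar factors of order $\lambda_n^{2}$, it is the sequence studied in \cite{HP2}. Formula \eqref{eq:moment} shows that $\phi_n$ can be steered to zero and that
\begin{equation}\label{eq:Nn}
\mathcal N_n=|m_n|\,\|\chi_n\| .
\end{equation}

We denote by $\mathbf m$ the bounded operator on $L^2(\Omega)$ with $\mathbf m\phi_n=m_n\phi_n$.

\begin{Lemma}\label{lem:dual}
For $B\ge0$, we have $\cost(\eps)\le B$ if and only if
\[
\|\mathbf m\varphi\|\le B\,\|V\gamma_1e^{tA}\varphi\|_{\mathcal U}+\eps\|\varphi\|\qquad\text{for all real }\varphi\in\dom A .
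\]
\end{Lemma}
\begin{proof}
By density it suffices to consider finite sums of eigenfunctions. For these, \eqref{eq:moment} reads
\[
\langle\xi,\mathbf m\varphi\rangle=\langle f(T-\cdot),V\gamma_1e^{tA}\varphi\rangle+\langle w(T),\varphi\rangle ,
\]
and necessity follows.

Conversely, let $\|\xi\|\le1$. The functional $(V\gamma_1e^{tA}\varphi,\varphi)\mapsto\langle\xi,\mathbf m\varphi\rangle$ is dominated by the seminorm $(g,\varphi)\mapsto B\|g\|+\eps\|\varphi\|$ on $\mathcal U\times L^2(\Omega)$. By the Hahn--Banach theorem it is represented by a pair $(g_0,y)$ with $\|g_0\|\le B$ and $\|y\|\le\eps$. The control $f=g_0(T-\cdot)$ gives $w(T)=y$.
\end{proof}

\subsection{An extremal problem for entire functions}

\begin{Definition}\label{def:tau}
Let $K\subset\mathbb R^d$ be compact and convex. A pair $(F,s)$, with $F$ entire on $\mathbb C^d$ and $s>0$, is \emph{admissible} for $K$ if
\[
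|F(p+iq)|\le e^{H_K(q)}\ \text{ everywhere},\qquad |F(p+iq)|\le e^{H_K(q)-s}\ \text{ for }|p|\le|q| .
\]
We let $\tau(K)$ be the infimum of the numbers $S>0$ for which there is $\vartheta\in(0,1]$ such that every admissible pair satisfies
\begin{equation}\label{eq:tau}
|F(p)|\le e^{-\vartheta(s-S|p|)}\qquad\text{for all }p\in\mathbb R^d .
\end{equation}
\end{Definition}

The number $\tau(K)$ increases with $K$ and is invariant under rotations. Multiplying $F$ by $e^{-ix_0\cdot\zeta}$ shows that it is invariant under translations. Replacing $F(\zeta)$ by $F(c\zeta)$ shows that $\tau(cK)=c\,\tau(K)$. To compute it we use the following function of $z=x+iy$.

\begin{Lemma}\label{lem:U}
There is a subharmonic function $U$ on $\mathbb C$, even in $x$ and in $y$, with Lipschitz constant $1$, such that:
\begin{enumerate}
\item $|y|\le U\le\max(|x|,|y|)$ and $U\le\kappa+|y|$;
\item $U$ increases strictly on $[0,1]$ and equals $\kappa$ on $[1,\infty)$;
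\item $U$ is harmonic in $\{|y|<x\}\setminus[1,\infty)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $\ell=\int_0^1(1-x^4)^{-1/2}dx$. In the sector $\Sigma=\{0<\arg z<\pi/4\}$, with the principal square root, define
\[
\Psi(z)=1-\frac1\ell\int_0^z\frac{du}{\sqrt{1-u^4}},\qquad U(z)=\re\int_0^z\Psi(u)\,du .
\]
The function $\Psi$ is continuous on $\overline\Sigma\cup\{\infty\}$. It maps $[0,1]$ monotonically onto the segment from $1$ to $0$. It maps $[1,\infty]$ onto the segment from $0$ to $-i$, since $\int_1^\infty(x^4-1)^{-1/2}dx=\ell$. On the diagonal $d\Psi$ has constant argument, so the diagonal goes onto the segment from $1$ to $-i$.

By the maximum principle, $\Psi=U_x-iU_y$ takes its values in the triangle with vertices $0,1,-i$. Thus
\[
U_x\ge0,\qquad U_y\ge0,\qquad U_x+U_y\le1 ,
\]
with equality on $[1,\infty)$, on $[0,1]$ and on the diagonal, respectively. In particular $U(x+ix)=x$. Also
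\[
U(1)=-\int_0^1x\Psi'(x)\,dx=\frac{\pi}{4\ell}=\kappa .
\]
Properties 1 and 2 follow in $\overline\Sigma$.

Put $U=y$ for $0\le x\le y$, and extend $U$ evenly in both variables. The extension has Lipschitz constant $1$, and property 3 follows by reflection across $(0,1)$.

It remains to check the sub-mean value property at the other points. At a point with $|x|\le|y|$, the function $U$ is touched from below by the subharmonic function $|y|$. At a real point with $|x|>1$, it has a local minimum. The points $\pm1$ are removable because $U$ is continuous.
\end{proof}

The next lemma lets us pass from one variable to several. We write $\zeta=(\zeta_1,\zeta')$.

\begin{Lemma}\label{lem:Q}
Let $\sigma=2-\sqrt2$, $Q(\zeta)=\zeta_1^2+\sigma\zeta'^2$ and $H(q)=(q_1^2+b^2|q'|^2)^{1/2}$. Suppose $(x+iy)^2=Q(p+iq)$. Then $|y|\le H(q)$. If $|p|\le|q|$, then also $|x|\le H(q)$.
\end{Lemma}
\begin{proof}
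Let $Q(p,q)$ be the bilinear form of $Q$. We have
\[
x^2-y^2=Q(p)-Q(q),\qquad xy=Q(p,q),\qquad x^2+y^2\le Q(p)+Q(q).
\]
Hence $y^2\le Q(q)\le H(q)^2$, because $\sigma\le b^2$.

For the second assertion we may assume $|p|\le|q|=1$. Put $u=|q'|^2$ and
\[
h=H(q)^2=1-(1-b^2)u,\qquad m=h+Q(q)=2-\sigma u .
\]
Then $(h-x^2)(h+y^2)=h\,(m-Q(p))-Q(p,q)^2$, and we must show that this is nonnegative. The Cauchy--Schwarz inequality gives
\[
Q(p,q)^2\le\big(m|p|^2-Q(p)\big)\left[\frac{1-u}{m-1}+\frac{\sigma^2u}{m-\sigma}\right].
\]
So it is enough to show that the bracket is at most $h$. We have $m-1=1-\sigma u$ and $m-\sigma=\sqrt2-\sigma u\ge\sqrt2(1-\sigma u)$. Moreover $1-\sigma-\sigma^2/\sqrt2=1-b^2$. Therefore the bracket is at most
\[
\frac{1-u+\sigma^2u/\sqrt2}{1-\sigma u}=1-\frac{(1-b^2)u}{1-\sigma u}\le h .\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:tau}
If $K$ has diameter $2\rho>0$, then $\tau(K)\le\kappa\rho$. If $K$ contains an ellipsoid with semiaxes $\rho,b\rho,\dots,b\rho$, then $\tau(K)\ge\kappa\rho$.
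\end{Lemma}
\begin{proof}
\emph{The upper bound.} Let $(F,s)$ be admissible and let $\omega\in\mathbb R^d$ be a unit vector. After a translation of $K$ we may assume $H_K(\pm\omega)\le\rho$. Put $\Lambda=s/(\kappa\rho)$. The function
\[
\log|F(z\omega)|+s-\rho\Lambda U(z/\Lambda)
\]
is subharmonic and at most $s$ in $\{|y|<x\}\setminus[\Lambda,\infty)$. It is nonpositive on the two diagonals and on the slit. By the Phragm\'en--Lindel\"of principle it is nonpositive in the whole sector. Hence
\[
\log|F(p)|\le-s\big(1-U(|p|/\Lambda)/\kappa\big),\qquad p\in\mathbb R^d .
\]
Given $S>\kappa\rho$, put $\vartheta=1-U(\kappa\rho/S)/\kappa>0$. If $S|p|\le s$ we get $|F(p)|\le e^{-\vartheta s}$, which implies \eqref{eq:tau}. If $S|p|>s$, then \eqref{eq:tau} follows from $|F(p)|\le1$.

\emph{The lower bound.} We may assume that $\rho=1$ and that $K$ is the ellipsoid whose support function is the function $H$ of Lemma~\ref{lem:Q}.

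We use a case of H\"ormander's extension theorem \cite[Theorem 4.4.3]{Ho}. If $u$ is subharmonic on $\mathbb C$ with Lipschitz constant $1$ and $z_0\in\mathbb C$, there is an entire $G$ with $G(z_0)=e^{u(z_0)}$ and
\[
\int|G|^2e^{-2u}(1+|z-z_0|^2)^{-3}\,dx\,dy\le C ,
\]
where $C$ is absolute. The mean value inequality on unit discs then gives $|G(z)|\le C(1+|z-z_0|)^3e^{u(z)}$.

Apply this with $u(z)=\Lambda U(z/\Lambda)$ and $z_0=\Lambda\ge1$, and put
\[
G_1(z)=\frac{(\Lambda+z)G(z)+(\Lambda-z)G(-z)}{2\Lambda}\left(\frac{\sin(z/\Lambda)}{z/\Lambda}\right)^4 .
\]
This function is even and entire. With $C_1$ independent of $\Lambda$, it satisfies
\[
G_1(\Lambda)=e^{\kappa\Lambda}\sin^41,\qquad |G_1(z)|\le C_1\Lambda^4e^{u(z)+4|y|/\Lambda}.
\]
So $F(\zeta)=C_1^{-1}\Lambda^{-4}e^{-\kappa\Lambda}G_1\big(\sqrt{Q(\zeta)}\big)$ is entire.

Fix $\eta>1$. By Lemma~\ref{lem:Q} and property 1 of $U$, the pair $(F,\kappa\Lambda)$ is admissible for $\eta K$ when $\Lambda$ is large. But $|F(\Lambda,0,\dots,0)|=c\Lambda^{-4}$. As $\Lambda\to\infty$, this contradicts \eqref{eq:tau} for every $S<\kappa$ and every $\vartheta$. Hence $\eta\,\tau(K)\ge\kappa$, and we let $\eta\to1$.
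\end{proof}

\begin{Remark}
The equality $\tau=\kappa D/2$ fails for thin regions. Indeed, if $K\subset\{|x_1|\le W/2\}$ then $\tau(K)\le W/\sqrt2$.

To see this, fix an admissible pair and a real $p'$. The function
\[
v(z)=\max_\pm\log\big|F\big(\pm\sqrt{z-|p'|^2},\,p'\big)\big|
\]
is subharmonic and at most $C(1+|z|)^{1/2}$. On $\re z=0$ it satisfies $v\le-s+\frac W2\re\sqrt{z+|p'|^2}$. By the Phragm\'en--Lindel\"of principle the same bound holds at $z=|p|^2$. This gives \eqref{eq:tau} with $\vartheta=1$ and $S=W/\sqrt2$.
\end{Remark}

\section{The proof of Theorem~\ref{th:cost}}\label{sec:cost}

Let $K^*$ be the convex hull of $\overline\Omega$, and let $K\subset\Omega$ be compact and convex with nonempty interior. We shall prove that
\begin{equation}\label{eq:both}
\tau(K)\le\liminf_{\eps\to0}\frac{\log\cost(\eps)}{\sqrt{|R(T)|/\eps}}\le\limsup_{\eps\to0}\frac{\log\cost(\eps)}{\sqrt{|R(T)|/\eps}}\le\tau(K^*).
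\end{equation}
The theorem follows from this and Lemma~\ref{lem:tau}. For statements 1, 2 and 3 we take as $K$ a slightly contracted copy of $\overline\Omega$, of a largest inscribed ball, and of the given ellipsoid, respectively. We then use the homogeneity of $\tau$.

Let $P_\Lambda$ be the orthogonal projection on the span of the $\phi_n$ with $\lambda_n\le\Lambda$.

\subparagraph{Step 1: a small flux forces the low frequencies to be small.}
Let $S>\tau(K^*)$. We prove that there is $c>0$ such that, for large $\Lambda$ and $\varphi\in\dom A$,
\begin{equation}\label{eq:step1}
\|\varphi\|=1,\quad\obs(\varphi)\le e^{-S\Lambda}\quad\Longrightarrow\quad\|P_\Lambda\varphi\|\le e^{-c\Lambda}.
\end{equation}

Choose $S'<S$ and $\vartheta$ for which \eqref{eq:tau} holds for $K^*$ with $S'$ in place of $S$. Choose $\eta>1$ with $\eta S'<S$, and put $c_1=\vartheta(S-\eta S')\le S$. By \eqref{eq:cone} and the Cauchy--Schwarz inequality, $(\hat\varphi/C,S\Lambda)$ is admissible for $K^*$, with a fixed $C$. Therefore
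\[
|\hat\varphi(p)|\le Ce^{-c_1\Lambda}\qquad\text{for }|p|\le\eta\Lambda .
\]

Take $t=c_1/(\eta^2\Lambda)$ and $u=e^{tA}\varphi$. For $|p|>\eta\Lambda$ we have $e^{-t|p|^2}\le e^{-c_1\Lambda}$. With Plancherel's theorem this gives
\[
\|e^{-t|p|^2}\hat\varphi\|_{L^2(\mathbb R^d)}\le C\Lambda^{d/2}e^{-c_1\Lambda}.
\]
By \eqref{eq:real} it follows that $\|u\|_{H^{-d}(\mathbb R^d)}\le C\Lambda^{d/2}e^{-c_1\Lambda}$.

By elliptic regularity, $P_\Lambda u$ is the restriction to $\Omega$ of a function whose norm in $H^d(\mathbb R^d)$ is at most $C\Lambda^d\|P_\Lambda u\|$. Pairing $u$ with that function gives $\|P_\Lambda u\|\le C\Lambda^{3d/2}e^{-c_1\Lambda}$. Finally,
\[
\|P_\Lambda\varphi\|\le e^{t\Lambda^2}\|P_\Lambda u\|\le C\Lambda^{3d/2}e^{-c_1(1-\eta^{-2})\Lambda},
\]
which proves \eqref{eq:step1}.

\subparagraph{Step 2: the upper bound.}
Let $|R(T)|<r_1<r_2$ and $\Lambda=\sqrt{r_2/\eps}$. For small $\eps$, \eqref{eq:mn} gives $|m_n|\le(r_1/r_2)\eps$ whenever $\lambda_n>\Lambda$.

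Let $\|\varphi\|=1$. If $\obs(\varphi)\le e^{-S\Lambda}$, then Step 1 gives
\[
\|\mathbf m\varphi\|\le Ce^{-c\Lambda}+(r_1/r_2)\eps\le\eps
\]
for small $\eps$. Otherwise $\|\mathbf m\varphi\|\le\|\mathbf m\|\,e^{S\Lambda}\obs(\varphi)$. Since $V$ is an isomorphism, Lemma~\ref{lem:dual} gives $\cost(\eps)\le Ce^{S\Lambda}$. Letting $S\to\tau(K^*)$ and $r_2\to|R(T)|$ we obtain the last inequality in \eqref{eq:both}.

\subparagraph{Step 3: low frequency data with a small flux.}
Let $0<S<\tau(K)$. For every large $\Lambda$ we construct a real $\varphi\in\dom A$ with
\begin{equation}\label{eq:step3}
\|\varphi\|=1,\qquad\|\varphi-P_\Lambda\varphi\|\le e^{-c\Lambda},\qquad\obs(\varphi)\le e^{-S\Lambda}.
\end{equation}

Choose $\delta>0$ with $S_1=S+2\delta<\tau(K)$. Inequality \eqref{eq:tau}, with $S_1$ in place of $S$ and $\vartheta=\delta/S_1$, fails for some admissible pair $(F,s)$ at some point $p_0$. Put $\mu=s/S_1$. The failure means that
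\begin{equation}\label{eq:fail}
|F(p_0)|\,e^{-\delta|p_0|}=e^{c_2-\delta\mu}\qquad\text{with }c_2>0 .
\end{equation}
Since $|F(p_0)|\le1$, we have $|p_0|<\mu$.

Fix a smooth $\varrho\ge0$, supported in the unit ball, with $\int\varrho=1$ and $\hat\varrho(p_0)\ne0$. For a large integer $N$ put
\[
F_N(\zeta)=F(\zeta/N)^N\,\hat\varrho(\zeta/N).
\]
By the Paley--Wiener theorem, $F_N=\hat\psi_N$, where $\psi_N$ is smooth and supported in the closed $1/N$-neighbourhood $K_N$ of $K$. Moreover $\|\psi_N\|\le CN^{d/2}$ and
\begin{equation}\label{eq:FN}
|F_N(p+iq)|\le e^{H_{K_N}(q)-Ns}\qquad\text{for }|p|\le|q| .
\end{equation}
Let $v$ solve the heat equation in $\mathbb R^d$ with initial value $\psi_N$:
\[
v(t,x)=(2\pi)^{-d}\int_{\mathbb R^d}e^{ix\cdot\zeta-t\zeta^2}F_N(\zeta)\,d\zeta .
\]
Fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $K$. We claim that
\begin{equation}\label{eq:outside}
|v(t,x)|+|\nabla v(t,x)|\le Ce^{-Ns}\qquad\text{for }t>0,\quad x\in\operatorname{supp}\nabla\chi .
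\end{equation}

For large $N$, such a point $x$ is at distance at least a fixed $c_3>0$ from the convex set $K_N$. After a rotation we may assume $x_1\ge H_{K_N}(1,0,\dots,0)+c_3$. For each real $p'$, move the contour in $\zeta_1$ from the real axis to the curve $\zeta_1=p_1+i|p|$. Between the two contours $\re\zeta^2\ge0$, and $e^{ix\cdot\zeta}F_N(\zeta)$ decreases faster than any power of $|\zeta|$. So the shift is legitimate. On the new contour the integrand is bounded by $e^{-Ns-c_3|p|}$, by \eqref{eq:FN}, and $|d\zeta_1|\le\sqrt2\,dp_1$. The gradient only adds a factor $|\zeta|=\sqrt2|p|$. This proves \eqref{eq:outside}.

Let $u(t)=e^{tA}\psi_N$. The function $y=u-\chi v$ has zero initial and boundary values, and
\[
y_t-\Delta y=2\nabla\chi\cdot\nabla v+v\Delta\chi .
\]
By \eqref{eq:outside} and parabolic regularity, $\|y\|_{L^2(0,T;H^2(\Omega))}\le Ce^{-Ns}$. Since $\gamma_1u=\gamma_1y$, we get $\obs(\psi_N)\le Ce^{-Ns}$.

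Now put $t_N=\delta/(\mu N)$ and $\psi=u(t_N)$. From \eqref{eq:obs} and the eigenfunction expansion,
\[
\obs(\psi)\le Ce^{-N\mu S_1},\qquad\|\psi-P_{N\mu}\psi\|\le CN^{d/2}e^{-N\delta\mu}.
\]
We have $t_N|Np_0|^2\le N\delta|p_0|$. Hence \eqref{eq:real} and \eqref{eq:fail} give
\[
|\Omega|^{1/2}\|\psi\|\ge|\hat\psi(Np_0)|\ge|\hat\varrho(p_0)|\,e^{N(c_2-\delta\mu)}-Ce^{-N\mu S_1}\ge c\,e^{N(c_2-\delta\mu)}.
\]
Take $N=\lfloor\Lambda/\mu\rfloor$. Of $\re\psi$ and $\im\psi$, choose the one with the larger norm and normalize it. Since $S_1-\delta>S$, the result satisfies \eqref{eq:step3}.

\subparagraph{Step 4: the lower bound.}
Let $0<r_1<r_2<|R(T)|$ and $\Lambda=\sqrt{r_1/\eps}$. By \eqref{eq:mn} there is $n_0$, independent of $\eps$, such that $|m_n|\ge(r_2/r_1)\eps$ when $n>n_0$ and $\lambda_n\le\Lambda$.

Take $\varphi$ as in \eqref{eq:step3}. Its first $n_0$ coefficients tend to zero with $\eps$, by \eqref{eq:obs}. So does its part above the frequency $\Lambda$. Hence $\|\mathbf m\varphi\|\ge(r_2/r_1-o(1))\eps$, and Lemma~\ref{lem:dual} gives
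\[
\cost(\eps)\ge c\,\eps\,e^{S\Lambda}.
\]
Letting $S\to\tau(K)$ and $r_1\to|R(T)|$ we obtain the first inequality in \eqref{eq:both}. Theorem~\ref{th:cost} is proved.\qed

\section{The proof of Theorem~\ref{th:modes}}

By \eqref{eq:mn} and \eqref{eq:Nn}, it suffices to prove the statements with $\|\chi_n\|$ in place of $\mathcal N_n$. In this form they hold whether or not $R(T)$ vanishes.

We use the following properties of the Bessel functions $J_\nu$ and $I_\nu$, for $\nu\ge0$ and $x>0$; see \cite[Chapter 10]{NIST}.
\begin{itemize}
\item The positive zeros $j_{\nu,l}$ of $J_\nu$ exceed $\max(\nu,1)$, and
\begin{equation}\label{eq:blaschke}
\frac{J_\nu(x)}{I_\nu(x)}=\prod_{l\ge1}\frac{j_{\nu,l}^2-x^2}{j_{\nu,l}^2+x^2}.
\end{equation}
\item $|J_\nu(x)|\le\min(1,2x^\nu)$. If $\nu\ge1$, then $|J_\nu'|\le1$ and $J_\nu(\nu)\ge c\nu^{-1/3}$.
\item $I_\nu(x)$ decreases with $\nu$. As $x\to\infty$, uniformly for bounded $\nu/x$,
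\begin{equation}\label{eq:debye}
\log I_\nu(x)=x\,\Phi(\nu/x)+o(x),\qquad\Phi(t)=\sqrt{1+t^2}-t\log\big(t+\sqrt{1+t^2}\big).
\end{equation}
\end{itemize}
The function $\Phi$ is decreasing, with $\Phi(0)=1$ and $\Phi(1)=\beta$. Below $n$ is large, $\phi=\phi_n$ and $\lambda=\lambda_n$. Constants do not depend on $n$.

\subparagraph{Step 1: a point where $\phi$ is not small.}
Let $\delta(x)$ be smooth on $\overline\Omega$, positive in $\Omega$, and equal to $\dist(x,\Gamma)$ near $\Gamma$. Put $\Theta=\delta^2/2$. Multiply $\Delta\phi+\lambda^2\phi=0$ by $2\nabla\Theta\cdot\nabla\phi+\phi\Delta\Theta$ and integrate by parts. No boundary term appears, because $\phi$ and $\nabla\Theta$ vanish on $\Gamma$. We get
\[
4\int_\Omega\nabla^2\Theta(\nabla\phi,\nabla\phi)=\int_\Omega\phi^2\Delta^2\Theta .
\]
Now $\nabla^2\Theta=\nabla\delta\otimes\nabla\delta+\delta\nabla^2\delta$ and $\int\delta|\nabla\phi|^2=\lambda^2\int\delta\phi^2+\frac12\int\phi^2\Delta\delta$. Therefore
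\[
\int_\Omega|\nabla\delta\cdot\nabla\phi|^2\le C+C\lambda^2\int_\Omega\delta\phi^2 .
\]

Let $h=\lambda^{-3/4}$ and $\mu=\int_{\{\delta>h\}}\phi^2$. Poincar\'e's inequality along the normals to $\Gamma$ gives
\[
1-\mu\le Ch^2\big(1+\lambda^2(h+\mu)\big)\le C\lambda^{-1/4}+C\lambda^{1/2}\mu .
\]
Hence $\mu\ge c\lambda^{-1/2}$, and there is a point $x^*$ with
\begin{equation}\label{eq:point}
\dist(x^*,\Gamma)\ge\lambda^{-3/4},\qquad|\phi(x^*)|\ge c\lambda^{-1/4}.
\end{equation}

There is a ball $B(x_0,\rho)\subset\Omega$ such that
\[
x^*=x_0+r^*\omega^*,\qquad|\omega^*|=1,\qquad0\le r^*\le\rho-\lambda^{-3/4}.
\]
Indeed, if $\dist(x^*,\Gamma)\ge\rho$ we take $x_0=x^*$. Otherwise we take the interior ball at a point of $\Gamma$ nearest to $x^*$.

For a function $y$ on this ball, project $\omega\mapsto y(x_0+t\omega)$ on the spherical harmonics of degree $j$. Let $\Pi_jy(t)$ be the value of the projection at $\omega^*$. Then
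\[
|\Pi_jy(t)|\le C(1+j)^d\max_{|x-x_0|=t}|y(x)| .
\]
Put $\nu=j+d/2-1$. If $(\Delta+s)y=0$ in the ball and $s>0$, then $\Pi_jy(t)$ is a multiple of $t^{1-d/2}J_\nu(t\sqrt s)$, extended by continuity to $t=0$. In particular
\begin{equation}\label{eq:expansion}
\phi(x^*)=\sum_{j\ge0}\Pi_j\phi(r^*),\qquad\Pi_j\phi(t)=\alpha_j\,t^{1-d/2}J_\nu(\lambda t).
\end{equation}

\subparagraph{Step 2: a bound for the coefficients $\alpha_j$.}
The function $g=V^*\chi_n$ satisfies $\langle g,e_k\rangle=\delta_{nk}$. So the solution of the memoryless equation with $\theta(0)=0$ and boundary value $-g(T-t)$ satisfies $\theta(T)=\phi$. For $s\in\mathbb C$ put
\[
y_s=\phi-(s-\lambda^2)\int_0^Te^{-st}\,\theta(T-t)\,dt .
\]
An integration by parts shows that $\Delta+s$ maps the integral to $\phi$. Hence
\[
(\Delta+s)y_s=0\ \text{ in }\Omega,\qquad y_{\lambda^2}=\phi .
\]

Fix $\rho'\in(0,\rho)$ and consider the entire function $P(s)=\Pi_jy_s(\rho')$. It vanishes at all the points $s=(j_{\nu,l}/\rho')^2$. By \eqref{eq:interior}, which applies also to $\phi=\theta(T)$,
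\[
|P(s)|\le C(1+j)^d\,\|\chi_n\|\,|s+\lambda^2|\qquad\text{for }\re s\ge0 .
\]
Divide the bounded function $P(s)/(s+\lambda^2)$ by the Blaschke product of the right half plane with these zeros. This does not increase its supremum. At $s=\lambda^2$, formula \eqref{eq:blaschke} gives
\[
|\Pi_j\phi(\rho')|\le C(1+j)^d\lambda^2\|\chi_n\|\,\frac{|J_\nu(\lambda\rho')|}{I_\nu(\lambda\rho')}.
\]
Therefore
\begin{equation}\label{eq:alpha}
|\alpha_j|\le\frac{C(1+j)^d\lambda^2\,\|\chi_n\|}{I_\nu(\lambda\rho')} .
\end{equation}
If $J_\nu(\lambda\rho')=0$, we obtain \eqref{eq:alpha} by passing to the limit from slightly smaller radii, for which the constant is uniform.

\subparagraph{Step 3: the high degrees are negligible.}
Fix $\eta>1$, put $X=\lambda\rho$, and let $\nu>\eta X$. On $(0,X]$ the function $k(x)=xJ_\nu'(x)/J_\nu(x)$ is well defined and satisfies
\[
xk'=\nu^2-x^2-k^2,\qquad k(0^+)=\nu .
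\]
It cannot descend to the level $k_0=\sqrt{\nu^2-X^2}$ at a point $x<X$, since there we would have $xk'=X^2-x^2>0$. So $k\ge k_0$, and
\[
0\le J_\nu(\lambda r^*)\le(r^*/\rho)^{k_0}J_\nu(\lambda\rho).
\]
We have $k_0\ge\nu\sqrt{1-\eta^{-2}}$ and $\|\phi\|_\infty\le C\lambda^d$. Thus
\[
|\Pi_j\phi(r^*)|\le(r^*/\rho)^{k_0+1-d/2}\,|\Pi_j\phi(\rho)|\le C(1+j)^d\lambda^d\exp\big(-c\nu\lambda^{-3/4}\big).
\]
The sum of these terms over $\nu>\eta\lambda\rho$ decays faster than any power of $\lambda$.

For the remaining terms of \eqref{eq:expansion} we use \eqref{eq:alpha}, the bound $|t^{1-d/2}J_\nu(\lambda t)|\le2\lambda^{d/2-1}$, and the monotonicity of $I_\nu$ in $\nu$. Together with \eqref{eq:point} this yields
\[
\|\chi_n\|\ge c\,\lambda^{-C}I_{\eta\lambda\rho}(\lambda\rho').
\]
By \eqref{eq:debye}, $\liminf\lambda_n^{-1}\log\|\chi_n\|\ge\rho'\,\Phi(\eta\rho/\rho')$. Letting $\rho'\to\rho$ and $\eta\to1$ proves the first statement.

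\subparagraph{Step 4: the ball.}
The number $1/\|\chi_n\|$ is the distance from $E_n$ to the span of the other $E_k$. By \eqref{eq:obs}, and since $V$ is an isomorphism, it is comparable to the distance $d_n$ from $e_n$ to the span of the other $e_k$ in $L^2(0,\infty;L^2(\Gamma))$. To compute $d_n$ we may rescale and assume $\rho=1$.

The eigenfunctions are
\[
\phi(t\omega)=\frac{\sqrt2\,t^{1-d/2}J_\nu(\lambda t)}{J_\nu'(\lambda)}\,Y(\omega),\qquad\lambda=j_{\nu,k},
\]
where $Y$ runs through an orthonormal basis of spherical harmonics. Thus $\gamma_1\phi=\sqrt2\,\lambda Y$, and the $e_n$ with different $Y$ are orthogonal. The classical formula for the distance from an exponential to the span of other exponentials in $L^2(0,\infty)$ (see \cite{Sch}) gives
\[
d_n=\frac{\sqrt2\,\lambda}{\sqrt{2\lambda^2}}\prod_{l\ne k}\left|\frac{j_{\nu,l}^2-\lambda^2}{j_{\nu,l}^2+\lambda^2}\right|=\frac{\lambda|J_\nu'(\lambda)|}{I_\nu(\lambda)} .
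\]
The last equality follows by differentiating \eqref{eq:blaschke} at $x=\lambda$.

Next, $\lambda^2J_\nu'(\lambda)^2=2\int_0^\lambda xJ_\nu(x)^2dx\le\lambda^2$. This integral is also bounded below by a positive constant. For $\nu\ge1$ this holds because $J_\nu\ge c\nu^{-1/3}$ on an interval of length $c\nu^{-1/3}$ ending at $\nu$. For the finitely many $\nu<1$ it holds because $\lambda>1$. Hence
\[
\log\|\chi_n\|=\lambda\,\Phi(\nu/\lambda)+o(\lambda).
\]

We always have $\nu/\lambda<1$. For fixed $t\in(0,1)$, Sturm's comparison theorem shows that $J_\nu$ has a zero within a bounded distance of $\nu/t$ as $\nu\to\infty$. So the limit points of $\nu/\lambda$ fill $[0,1]$, and those of $\lambda_n^{-1}\log\|\chi_n\|$ fill $[\beta,1]$. Theorem~\ref{th:modes} is proved.\qed

\begin{proof}[Proof of Corollary~\ref{cor}]
Suppose that every datum in the given closed span can be steered to zero. By \eqref{eq:moment}, the map from the datum to the control of least norm is linear and has a closed graph. So it is bounded. Then $\mathcal N_n$ is bounded along an infinite set of indices, contrary to Theorem~\ref{th:modes}.
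\end{proof}

\begin{Remark}\label{rem:final}
The only property of the numbers $m_n$ used in Section~\ref{sec:cost} is \eqref{eq:mn}. If instead $\lambda_n^{2k}m_n\to c_k\ne0$, the same proof applies, with $2k$-th roots in place of square roots in the definitions of $\Lambda$ in Steps 2 and 4. This has two consequences for a convex region.

First, let $M\in C^k([0,T])$, so that the function $Z$ in \eqref{eq:Z} is of class $C^{k-1}$. If $Z^{(k-1)}(0)$ is its first nonzero derivative at the origin, then $c_k=Z^{(k-1)}(0)$ and
\[
\log\cost(\eps)\sim\tau(\overline\Omega)\,\big(|c_k|/\eps\big)^{1/(2k)} .
\]
At a zero of $R$ the next candidate is $c_2=2R'(T)-(R\star R)'(T)$.

Second, take $m_n=\lambda_n^{-2}$ and let $V$ be the identity. Then $\cost(\eps)$ becomes the cost, for the memoryless equation controlled on the whole boundary, of going from zero to within $\eps$ of every target $y\in\dom A$ with $\|Ay\|\le1$. Its logarithm is asymptotic to $\tau(\overline\Omega)\,\eps^{-1/2}$.
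\end{Remark}

\begin{thebibliography}{99}

\bibitem{BI} V. Barbu, M. Iannelli, Controllability of the heat equation with memory. \emph{Differential Integral Equations} 13 (2000) 1393--1412.

\bibitem{BHT} V. Boulard, A. Hayat, E. Tr\'elat, Optimal geometric barriers for weighted observability of heat semigroups on metric measure spaces. arXiv:2607.13279.

\bibitem{DE} J. Dard\'e, S. Ervedoza, On the cost of observability in small times for the one-dimensional heat equation. \emph{Anal. PDE} 12 (2019) 1455--1488.

\bibitem{EZ} S. Ervedoza, E. Zuazua, Sharp observability estimates for heat equations. \emph{Arch. Ration. Mech. Anal.} 202 (2011) 975--1017.

\bibitem{FR} H.O. Fattorini, D.L. Russell, Uniform bounds on biorthogonal functions for real exponentials with an application to the control theory of parabolic equations. \emph{Quart. Appl. Math.} 32 (1974) 45--69.

\bibitem{FZ} E. Fern\'andez-Cara, E. Zuazua, The cost of approximate controllability for heat equations: the linear case. \emph{Adv. Differential Equations} 5 (2000) 465--514.

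\bibitem{FI} A.V. Fursikov, O.Yu. Imanuvilov, \emph{Controllability of Evolution Equations.} Seoul National University, 1996.

\bibitem{Gl} O. Glass, On the cost of reaching an attainable state for the boundary-controlled 1-D heat equation. arXiv:2609.08842.

\bibitem{GI} S. Guerrero, O.Yu. Imanuvilov, Remarks on non controllability of the heat equation with memory. \emph{ESAIM Control Optim. Calc. Var.} 19 (2013) 288--300.

\bibitem{HP1} A. Halanay, L. Pandolfi, Lack of controllability of the heat equation with memory. \emph{Systems Control Lett.} 61 (2012) 999--1002.

\bibitem{HP2} A. Halanay, L. Pandolfi, Lack of controllability of thermal systems with memory. arXiv:1304.1386.

\bibitem{HP3} A. Halanay, L. Pandolfi, Approximate controllability and lack of controllability to zero of the heat equation with memory. arXiv:1404.2745.

\bibitem{HT} A. Hassell, T. Tao, Upper and lower bounds for normal derivatives of Dirichlet eigenfunctions. \emph{Math. Res. Lett.} 9 (2002) 289--305; erratum, 17 (2010) 793--794.

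\bibitem{Ho} L. H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables,} 3rd ed. North-Holland, 1990.

\bibitem{LL} C. Laurent, M. L\'eautaud, Observability of the heat equation, geometric constants in control theory, and a conjecture of Luc Miller. arXiv:1806.00969.

\bibitem{LR} G. Lebeau, L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur. \emph{Comm. Partial Differential Equations} 20 (1995) 335--356.

\bibitem{NIST} F.W.J. Olver et al. (eds.), \emph{NIST Handbook of Mathematical Functions.} Cambridge University Press, 2010.

\bibitem{Ph} K.D. Phung, Note on the cost of the approximate controllability for the heat equation with potential. \emph{J. Math. Anal. Appl.} 295 (2004) 527--538.

\bibitem{Sch} L. Schwartz, \emph{\'Etude des sommes d'exponentielles.} Hermann, 1959.

\bibitem{SW} A. Strohmaier, A. Waters, Analytic properties of heat equation solutions and reachable sets. arXiv:2006.05762.

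\bibitem{WZZ} G. Wang, Y. Zhang, E. Zuazua, Flow decomposition for heat equations with memory. arXiv:2101.09867.

\end{thebibliography}
\end{document}
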